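# Understanding the Limits of Teacher Guidance in Score Distillation: A Sharp Quadratic Law for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

Score distillation needs useful teacher feedback when a generator's outputs are nearly identical. Jiang et al. (2026) measure this feedback by contracting samples toward their mean by a factor $\lambda$. The retained response $R(\lambda)$ is roughly proportional to $\lambda$ in their image models and much smaller in their language models. We determine how far this attenuation can go for log-concave data and an exact denoiser. Over all dimensions and noise levels, the worst-case response is $\Theta(\lambda^2)$. For whitened log-concave data at the noise calibration used in that study, it is $\Theta(\lambda)$. The lower bound controls the denoiser far outside its training distribution, using the slicing theorem and a recent inequality for Stein kernels. The matching example is a symmetric log-concave law on which the complete distillation gradient can also point toward further contraction. Log-concavity cannot be dropped: the bound fails for one-hot tokens and for an exponentially small perturbation of a Gaussian. Our constants are universal but not numerically useful.

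## 1. Introduction

Score distillation trains a fast generator from the difference between two scores, one for the data and one for the generator's outputs (Luo et al., 2023; Yin et al., 2024). The teacher is therefore evaluated wherever the student places its samples. A student initialized from a high-noise denoiser places them near the data mean, which in high dimension can be far from typical training inputs.

Jiang et al. (2026) isolate this situation with a controlled experiment. They shrink each sample's deviation from the mean by a factor $\lambda$, add Gaussian noise, and record the fraction $R(\lambda)$ of the teacher's content response that survives. At $\lambda=0.1$, two image teachers retain 9.41% and 6.75%, while two language teachers retain 1.81% and 0.145%. This contrast is their Finding 2, and it motivates their distillation method.

The finding leaves open how much attenuation is possible without discreteness or multiple modes. Gaussian data have $R(\lambda)=\lambda$. For other laws, the authors express the initial slope through the posterior covariance at pure-noise queries, but do not bound it. Stochastic localization gives dimension-free control of posterior covariances for log-concave data (Guan, 2024; Klartag and Lehec, 2025). Those estimates average over the teacher's own input law, under which contracted queries can be exponentially rare.

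We settle the question, up to universal constants, for exact denoisers of log-concave laws. This class includes Gaussians and uniform distributions on convex bodies. The Gaussian answer does not extend to the whole class, but it fails by only one power of $\lambda$.

We make three contributions:

- We prove $c'\lambda^2\le R(\lambda)\le 68\lambda$ for every log-concave law and noise level, with a universal $c'>0$. The lower bound becomes linear when a ratio computed from the covariance spectrum is bounded.
- We construct symmetric log-concave laws that attain the quadratic rate. On these laws, the exact KL gradient can favor further contraction.
- We separate discreteness from the categorical output constraint. At the same calibration, the uniform law on the token simplex has linear response, whereas the response for its vertices vanishes as the vocabulary grows.

## 2. Preliminaries

**The contraction path** Let $X_0$ be a non-constant data vector with mean $x_0$, observed as $aX_0+\sigma Z$ with $Z$ an independent standard Gaussian. We absorb the noise level into $X=(a/\sigma)(X_0-x_0)$ and write $\Sigma=\operatorname{Cov}(X)$. Define

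$$Y_\lambda=\lambda X+Z,\qquad Q_\lambda=\operatorname{Law}(Y_\lambda),\qquad P=Q_1,\qquad m(y)=\mathbb E[X\mid Y_1=y].$$

For the exact denoiser $m$, the content response of Jiang et al. (2026, Eq. 7) becomes

$$A(\lambda)=\mathbb E\langle X,m(Y_\lambda)\rangle,\qquad R(\lambda)=\frac{A(\lambda)}{A(1)}. \tag{1}$$

The rescaling does not change $R$. The normalized denoising error is

$$\frac{\mathbb E|X-m(Y_1)|^2}{\operatorname{tr}\Sigma}=1-\frac{A(1)}{\operatorname{tr}\Sigma}.$$

We call the noise level *calibrated* when this error is $1/2$, the target in their experiments.

**Score distillation** The distillation loss along the path is $\mathcal L(\lambda)=D_{\rm KL}(Q_\lambda\|P)$. Its derivative has a student term and a teacher term (Jiang et al., 2026, Eq. 8):

$$\mathcal L'(\lambda)=\lambda\,\mathbb E\big|\mathbb E[X\mid Y_\lambda]\big|^2-A(\lambda). \tag{2}$$

Gradient descent along the path restores content when $\mathcal L'(\lambda)<0$.

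**Log-concave data** A law is log-concave if it has density $e^{-W}$ on its affine hull, with $W$ convex and possibly infinite. For the eigenvalues $s_i$ of $\Sigma$, set

$$d=\sum_i\min\{1,s_i^2\},\qquad N=\sum_i\min\{s_i,s_i^2\},\qquad \rho=\frac Nd\ge1. \tag{3}$$

Here $d$ is an effective count of the directions visible through the noise. The quantity $N$ is, within a factor of two, the variance recovered by the best linear denoiser. Appendix A discusses earlier work.

## 3. Understanding How Much Guidance Contraction Can Remove

For log-concave data, $m$ is 1-Lipschitz, so $A'\le\operatorname{tr}\Sigma$. At a calibrated level this gives $R(\lambda)\ge2\lambda-1$, which says nothing once $\lambda\le1/2$. We first give a bound for the whole path, then show that its order is optimal.

### 3.1. A dimension-free lower bound

**Theorem 1** (Response of log-concave data). *There is a universal $c>0$ such that, for every centered log-concave $X$ with $\Sigma\ne0$ and every $0<\lambda\le1$,*

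$$c\lambda d\le A(\lambda)\le34\lambda N,\qquad N/2\le A(1)\le12N. \tag{4}$$

*If $\lambda\rho>10^6$, then also $A(\lambda)\ge\lambda N/5$. Consequently, for a universal $c'>0$,*

$$c'\lambda\max\{\lambda,1/\rho\}\le R(\lambda)\le68\lambda. \tag{5}$$

The theorem assumes no smoothness, symmetry, strong convexity, or bound on the condition number. Appendices B–D contain the proof.

If the data are whitened, then $\Sigma=sI$ and the normalized error is at most $1/(1+s)$. Calibration forces $s\le1$, so $\rho=1$ and $R(\lambda)=\Theta(\lambda)$.

> **Finding 1: Log-concave data attenuate an exact teacher's response at most quadratically.** For whitened data at a calibrated level, the response is linear up to universal constants.

### 3.2. Quadratic attenuation occurs

Fix $r>1$ and let $b=\sqrt{3(r-1)n}$. Consider the density on $\mathbb R\times\mathbb R^n$ proportional to

$$\mathbf 1_{\{|t|\le b\}}\exp\left(-\frac12\max\left\{|w|^2,\ n\Big(0.9+0.1\frac{|t|}{b}\Big)\right\}\right). \tag{6}$$

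It is log-concave because a maximum of convex functions is convex. On typical samples the first argument of the maximum is active, so the law resembles a uniform coordinate and an independent Gaussian. At contracted queries the second argument becomes active. It holds the estimate of $t$ near zero even when $t$ is clearly visible in the query.

**Theorem 2** (Matching construction). *For every $r>1$, there is a sequence of symmetric, calibrated, log-concave laws, indexed by $n$, with $d/n\to1$ and $\rho\to r$, such that for every fixed $0<\lambda\le1/(30000r)$,*

$$\limsup_{n\to\infty}R(\lambda)\le\frac{2\lambda}{r},\qquad \liminf_{n\to\infty}\frac{\mathcal L'(\lambda)}{n}\ge(r-2)\lambda. \tag{7}$$

The laws are those in Eq. (6), with low-variance Gaussian coordinates appended for exact calibration (Appendix E). They attain the factor $1/\rho$ in Theorem 1. They also show that the threshold $\lambda\asymp1/\rho$ for a linear guarantee has the correct order.

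**Corollary 1** (Sharp quadratic law). *For every $0<\lambda\le1$,*

$$c'\lambda^2\le\inf R(\lambda)\le60000\,\lambda^2,$$

*where the infimum is over non-constant log-concave laws in all dimensions and over all noise levels. The same bounds hold if it is restricted to symmetric, calibrated laws.*

*Proof.* The lower bound is Eq. (5). For $\lambda<1/30000$, take $r=1/(30000\lambda)$ in Theorem 2. For larger $\lambda$, take a standard Gaussian. □

> **Finding 2: Quadratic attenuation needs neither tokens nor multiple modes.** One high-variance coordinate coupled to many moderate ones is enough.

### 3.3. From teacher response to the complete update

Jiang et al. (2026, Eq. 79) show that $\mathcal L''(0)=-A'(0)$. For each fixed log-concave law, the update therefore restores content sufficiently near zero. Theorem 2 with $r=3$ shows that this neighborhood is not uniform in the dimension. At any fixed $0<\lambda\le1/90000$, the derivative is eventually positive and of order $n$. A bounded spectrum restores uniformity.

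**Corollary 2** (Descent near collapse). *There is a universal $c''>0$ such that, if $X$ is log-concave and $\Sigma\preceq sI$ with $s\ge1$, then*

$$-\mathcal L'(\lambda)\ge c\lambda d/2\qquad\text{for }0<\lambda\le c''/s.$$

*Proof.* Apply the upper bound on $A(1)$ to $\lambda X$. It bounds the first term of Eq. (2) by $12\lambda^3\operatorname{tr}\Sigma^2\le12\lambda^3s^2d$. Since $A(\lambda)\ge c\lambda d$, we can take $c''=\min\{1,\sqrt{c/24}\}$. □

## 4. Methodology

The proof of Theorem 1 treats two ranges of $\lambda\rho$ separately.

### 4.1. Separating strong and weak directions

Call a principal direction *strong* if its variance exceeds the noise variance, and *weak* otherwise. We show that observing the strong coordinates cannot raise the recovered variance of the weak ones above $O(d)$, however large the strong variances are. Convexity then bounds $A(\lambda)$ below by $\lambda N/4$, up to errors of order $d$ and $\lambda\sqrt{Nd}$. This handles large $\lambda\rho$ (Appendix C).

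### 4.2. Sampling the posterior at contracted queries

Suppose that $\lambda\rho$ is bounded and $A(\lambda)$ is much smaller than $\lambda d$. The variance of the denoiser's noise-averaged Jacobian is at most $\lambda A(\lambda)$, so this Jacobian is nearly constant across samples. A Stein identity then shows that it has small weighted trace.

Now draw from the teacher's posterior at a contracted query. The resulting law has small weighted variance, while data processing bounds its KL divergence from the data law. The slicing theorem shows that these two properties are incompatible (Appendix D). Appendix G proves a converse implication: the response bound yields an exponential small-ball estimate.

## 5. Examples

Consider the uniform law on a product of $L$ probability simplices over $V$ tokens. Its denoiser outputs a positive probability vector at each position, so it has the same softmax form as a one-hot language denoiser. The law is log-concave, and by symmetry its covariance is scalar on its affine hull. At a calibrated level, Theorem 1 gives $R(\lambda)=\Theta(\lambda)$ uniformly in $V$ and $L$.

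The categorical output constraint alone therefore cannot cause unbounded attenuation. Moving the mass to the vertices does, and so does a much smaller departure from log-concavity.

**Proposition 1** (Failure without log-concavity).

1. *For independent uniform one-hot tokens at a calibrated level, $R(\lambda)\to0$ as $V\to\infty$, for each fixed $\lambda<1$.*
2. *For $X\sim(1-\varepsilon)\mathcal N(0,I_n)+\varepsilon\delta_0$ with $\varepsilon=e^{-n/200}$, the normalized error tends to $1/2$, and $R(\lambda)\to0$ as $n\to\infty$ for each fixed $\lambda\le0.6$.*

Appendix F gives the short proofs, and Table 1 collects the comparison.

**Table 1 | Exact teacher response at a calibrated noise level.**

| Data law | $R(\lambda)$ |
|---|---|
| Gaussian | $\lambda$ |
| Whitened log-concave, including the uniform token simplex | $\Theta(\lambda)$ |
| Worst-case log-concave | $\Theta(\lambda^2)$ |
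| Uniform one-hot tokens, fixed $\lambda<1$ | tends to $0$ as $V\to\infty$ |

## 6. Discussion

Our results identify how far the attenuation observed by Jiang et al. can extend to log-concave data. A response below the proportional line need not indicate categorical structure, since log-concave laws can be quadratic. A response that vanishes at fixed $\lambda$ as the problem grows is impossible within this class.

The scope has three limits. First, our constants are far too crude to classify the four measured teachers. Second, natural images are not log-concave, and Proposition 1 shows that closeness in total variation does not transfer the guarantee. Third, we study exact denoisers and independent corruption along one path at a fixed noise level, rather than neural training dynamics. Useful constants and conditions that can be checked on a learned teacher remain open.

## AI use statement

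This manuscript and its proofs were written by an AI model. It reports no new experiments.

## A. Related Work

### A.1. Guidance and mismatched denoising

The contraction path, the response $R$, and its relation to the KL gradient are due to Jiang et al. (2026). Wang (2026) studies a different separation between images and text, based on sharp categorical readouts. Verdú (2010) relates mismatched estimation error to relative entropy after integrating over noise levels, whereas our bounds hold at each level.

The one-hot calculation in Proposition 1 is a standard random-energy argument (Derrida, 1981; Biroli et al., 2024), included for contrast. Neykov (2025, Appendix F) exhibits a convex body whose posterior mean is badly biased along a long axis. Theorem 2 uses a related interaction between one long direction and many short ones.

### A.2. Log-concave measures

Stochastic localization (Eldan, 2013) studies posteriors under correctly distributed observations. It led to the slicing theorem (Guan, 2024; Klartag and Lehec, 2025), whose connection with small-ball estimates is developed by Dafnis and Paouris (2010) and Bizeul (2025). Lemma 6 below is an entropic consequence of slicing, in the spirit of the anisotropic estimates of Paouris (2012).

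Bounding Fisher information after smoothing by a Stein kernel, as in Lemma 2, follows Ledoux et al. (2015). The kernel inequality we need is due to Letwin (2026), and Chen and Klartag (2026) prove its unweighted case. We do not use the recent proof of the KLS conjecture (Bizeul et al., 2026).

## B. Tools and Basic Identities

Write $\gamma$ for the standard Gaussian law, $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\operatorname{ent}$ for differential entropy. The variance of a vector or matrix is the sum of the variances of its entries. Restricting to the span of $X$ changes neither $A$ nor $\mathcal L$, so we assume $\Sigma\succ0$.

### B.1. Cited results

**(T1)** Marginals and convolutions preserve log-concavity. A probability density equal to $e^{-|x|^2/2}$ times a log-concave function has covariance at most $I$ (Brascamp and Lieb, 1976).

**(T2)** For a probability law $\nu=e^u\gamma$ with $u$ smooth,
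$$W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)\le\mathbb E_\nu|\nabla u|^2$$
(Talagrand, 1996; Gross, 1975).

**(T3)** A log-concave density $p$ on $\mathbb R^k$ satisfies $\operatorname{ent}(p)\le k-\log\sup p$ (Bobkov and Madiman, 2011).

**(T4)** There is a universal $c_0\in(0,1]$ such that every log-concave density on $\mathbb R^j$ with identity covariance is at most $(2\pi ec_0)^{-j/2}$. This is the slicing theorem (Klartag and Lehec, 2025).

**(T5)** Call $X$ *regular* if its density is $e^{-W}$ on a bounded open convex set and zero elsewhere, with $W$ smooth and convex near the closure of that set. A centered regular $X$ has a bounded, symmetric, positive definite matrix field $\tau=\tau(X)$ such that, for smooth functions $u$ and fixed matrices $M$,

$$\mathbb E[Xu(X)]=\mathbb E[\tau\nabla u(X)],\qquad\mathbb E\tau=\Sigma, \tag{8}$$

$$\operatorname{Var}u(X)\le\mathbb E\langle\tau\nabla u(X),\nabla u(X)\rangle, \tag{9}$$

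$$\mathbb E\|M\tau M^\top\|^2\le2\|M\Sigma M^\top\|^2. \tag{10}$$

For identity covariance, this is the moment-map kernel $\tau_0$ (Klartag, 2014; Fathi, 2019, Theorem 2.3 and Section 4). Letwin (2026, Theorem 2.5) proves $\mathbb E\operatorname{tr}(B\tau_0B\tau_0)\le2\operatorname{tr}B^2$ for symmetric $B$. The general statements follow by taking $\tau(x)=\Sigma^{1/2}\tau_0(\Sigma^{-1/2}x)\Sigma^{1/2}$ and $B=\Sigma^{1/2}M^\top M\Sigma^{1/2}$.

### B.2. Convexity and reduction to regular laws

Let

$$F(y)=\log\frac{dP}{d\gamma}(y)=\log\mathbb E e^{\langle y,X\rangle-|X|^2/2}.$$

Then $\nabla F=m$, and $\Gamma=\nabla^2F$ is the posterior covariance. By (T1), $0\preceq\Gamma\preceq I$. The function $G(\lambda)=\mathbb EF(Y_\lambda)$ is convex, with $G'=A$ and $A(0)=0$. Hence

$$0\le G(\lambda)-G(0)\le\lambda A(\lambda). \tag{11}$$

It suffices to prove Theorem 1 for regular laws. Convolving with a small Gaussian, restricting to a large ball, and recentering gives regular $X_j\to X$ in $L^2$ under a suitable coupling. Their denoisers converge pointwise, because the posterior integrands are bounded and continuous. All the denoisers are 1-Lipschitz, so $m_j(\lambda X_j+Z)\to m(Y_\lambda)$ in $L^2$. Thus $A(\lambda)$, $d$, and $N$ converge. We assume regularity through Appendix D unless stated otherwise.

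### B.3. The response controls two variances

For fixed $0<\lambda\le1$, define

$$g(x)=\mathbb E\,m(\lambda x+Z),\qquad H(x)=\mathbb E\,\Gamma(\lambda x+Z)=\mathbb E[m(\lambda x+Z)Z^\top]. \tag{12}$$

The last equality is Gaussian integration by parts. We have $\nabla g=\lambda H$ and $0\preceq H\preceq I$. Inside expectations, $H$ means $H(X)$.

**Lemma 1.** *We have*

$$A(\lambda)=\lambda\,\mathbb E\operatorname{tr}(\tau H),\qquad\operatorname{Var}g(X)\le\lambda A(\lambda),\qquad\operatorname{Var}H(X)\le\lambda A(\lambda).$$

*The middle inequality holds without regularity.*

*Proof.* The identity follows from Eq. (8). For any $x,x'$, we have $g(x)-g(x')=\lambda M(x-x')$, where $M$ is an average of values of $H$. Since $M^2\preceq M$,

$$|g(x)-g(x')|^2\le\lambda\langle x-x',g(x)-g(x')\rangle.$$

Averaging over two independent copies of $X$ proves the middle inequality.

Differentiating Eq. (12) in a direction $e$ gives $\partial_eH(x)=\lambda\mathbb E[\Gamma(\lambda x+Z)e\,Z^\top]$. Bessel's inequality and $\Gamma^2\preceq\Gamma$ yield

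$$\|\partial_eH(x)\|^2\le\lambda^2\mathbb E|\Gamma(\lambda x+Z)e|^2\le\lambda^2\langle e,H(x)e\rangle.$$

Sum over an orthonormal eigenbasis of $\tau(x)$, weighted by its eigenvalues. Applying Eq. (9) to each entry of $H$ then gives $\operatorname{Var}H\le\lambda^2\mathbb E\operatorname{tr}(\tau H)=\lambda A(\lambda)$. □

## C. Separating Strong and Weak Directions

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above one. The subscript $h$ denotes this strong subspace, and $l$ denotes its orthogonal complement. Put

$$k=\operatorname{rank}\Pi,\qquad N_h=\operatorname{tr}\Sigma_h,\qquad d_l=\operatorname{tr}\Sigma_l^2.$$

Then $d=k+d_l$ and $N=N_h+d_l$, and Eq. (10) gives $\mathbb E\|\tau_{ll}\|^2\le2d_l$. Empty blocks contribute zero to traces, entropies, and log-determinants.

### C.1. Upper bounds

**Lemma 2.** *For every centered log-concave $X$ and $0\le\lambda\le1$,*

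$$N/2\le A(1)\le12N,\qquad\|m(Y_\lambda)\|_2\le11\sqrt N,\qquad A(\lambda)\le34\lambda N,$$

$$W_2^2(Q_\lambda,\gamma)\le2D_{\rm KL}(Q_\lambda\|\gamma)\le12\min\{\lambda^2N,\lambda^4\operatorname{tr}\Sigma^2\}. \tag{13}$$

*Proof.* Comparison with the best linear estimator gives

$$A(1)=\|m(Y_1)\|_2^2\ge\sum_i\frac{s_i^2}{1+s_i}\ge N/2.$$

For regular $X$, positivity gives $\tau\preceq2\operatorname{diag}(\tau_{hh},\tau_{ll})$. Bessel's inequality in Eq. (12) gives $\mathbb E\|H\|^2\le\|m(Y_\lambda)\|_2^2$. By Lemma 1 and Cauchy–Schwarz,

$$A(\lambda)\le\lambda\left(2N+2\sqrt{2N}\,\|m(Y_\lambda)\|_2\right). \tag{14}$$

At $\lambda=1$, this implies $A(1)\le(2+\sqrt2)^2N\le12N$. Both inequalities pass to general $X$ by Appendix B.2.

The relative Fisher information of $P$ with respect to $\gamma$ equals $A(1)$. Applying the bound on $A(1)$ to $\lambda X$ and using (T2) proves Eq. (13). Since $m$ is 1-Lipschitz,

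$$\|m(Y_\lambda)\|_2\le\|m(Y_1)\|_2+W_2(Q_\lambda,P)\le3\sqrt{12N}\le11\sqrt N.$$

Substituting into Eq. (14) gives the remaining bound. □

### C.2. Recovered variance in the weak directions

**Lemma 3.** $\mathbb E|m_l(Y_1)|^2\le6d$.

*Proof.* Take $\lambda=1$ and set

$$\alpha=\mathbb E\operatorname{tr}\big(\tau_{hh}(I-H_{hh})\big),\qquad\beta=\mathbb E\operatorname{tr}(\tau_{lh}H_{hl}).$$

By Eq. (8), $\alpha-\beta=\mathbb E\langle X_h,X_h-m_h(Y_1)\rangle$. This is the minimum mean-squared error for $X_h$. The estimator $X_h+Z_h$ has error $k$, so $\alpha\le k+\beta$.

The strong block of $(I-H)^2\preceq I-H$ gives $H_{hl}H_{lh}\preceq I-H_{hh}$. The matrix $U=\tau_{lh}\tau_{hh}^{-1}\tau_{hl}$ has rank at most $k$, and $0\preceq U\preceq\tau_{ll}$ by the Schur complement criterion. Hence

$$\mathbb E\operatorname{tr}U\le\sqrt k\,\mathbb E\|\tau_{ll}\|\le\sqrt{2kd_l}\le d.$$

Apply Cauchy–Schwarz to $\tau_{hh}^{-1/2}\tau_{hl}$ and $\tau_{hh}^{1/2}H_{hl}$. It gives

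$$\beta^2\le\alpha\,\mathbb E\operatorname{tr}U\le d(d+\beta),$$

so $\beta\le2d$. Finally, let $z=\|m_l(Y_1)\|_2$. By Eq. (8) and Bessel's inequality,

$$z^2=\mathbb E\langle X_l,m_l(Y_1)\rangle=\mathbb E\operatorname{tr}(\tau_{ll}H_{ll})+\beta\le\sqrt{2d}\,z+2d.$$

Solving this quadratic inequality gives $z^2\le6d$. □

### C.3. The KL cost of collapse

Define

$$\phi(y)=F(y)-\tfrac12|y_h|^2-\tfrac k2\log(2\pi),\qquad\chi(t)=\mathbb E\,\phi(t\Pi X+Z).$$

The function $\phi$ is convex in $y_l$ and concave in $y_h$. Thus $\chi$ is concave. Since $\chi'(0)=0$, it is nonincreasing on $[0,1]$.

**Lemma 4.** *We have*

$$\chi(0)-\chi(1)\le7d,\qquad D_{\rm KL}(\gamma\|P)\le\tfrac12\log\det(I+\Sigma_h)+6d.$$

*Proof.* Write $Y=Y_1$, and let $p_h$ be the density of $Y_h$. Given $Y_h=u$, the law $P_u$ of $Y_l$ has density $e^{\phi(u,\cdot)}/p_h(u)$ relative to the standard Gaussian $\gamma_l$. Put $\mathcal I(u)=\mathbb E[|m_l(Y)|^2\mid Y_h=u]$. By (T2), $W_2^2(P_u,\gamma_l)\le\mathcal I(u)$.

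Apply the tangent inequality for $\phi(u,\cdot)$ under an optimal coupling, followed by Cauchy–Schwarz:

$$\mathbb E\phi(u,Z_l)\ge\int\phi(u,v)\,dP_u(v)-\mathcal I(u)\ge\log p_h(u)-\mathcal I(u).$$

The second step uses $D_{\rm KL}(P_u\|\gamma_l)\ge0$. Averaging over $u\sim p_h$ and using Lemma 3 gives

$$\chi(1)\ge-\operatorname{ent}(p_h)-6d.$$

Jensen's inequality gives $\mathbb E\phi(u,Z_l)\le\log p_h(u)$, so $\chi(0)\le\log\sup p_h$. The first claim follows from (T3). For the second,

$$D_{\rm KL}(\gamma\|P)=-\chi(0)-\tfrac k2\log(2\pi e)\le\operatorname{ent}(p_h)-\tfrac k2\log(2\pi e)+6d.$$

It remains to bound the entropy by that of a Gaussian with covariance $I+\Sigma_h$. □

### C.4. The range of large $\lambda\rho$

**Lemma 5.** *If $\lambda\rho>10^6$, then $A(\lambda)\ge\lambda N/5$.*

*Proof.* Regard $X_h$ and $X_l$ as vectors in the full space. The function $\Phi(x)=\mathbb EF(x+Z)-\mathbb EF(Z)$ is convex. By Eq. (11),

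$$\lambda A(\lambda)\ge\mathbb E\Phi(\lambda X)\ge2\,\mathbb E\Phi(\lambda X_h/2)-\mathbb E\Phi(-\lambda X_l).$$

For $0\le t\le1$, concavity of $\chi$ and Lemma 4 give

$$\mathbb E\Phi(tX_h)=\tfrac12t^2N_h+\chi(t)-\chi(0)\ge\tfrac12t^2N_h-7td.$$

Let $\delta=W_2(\operatorname{Law}(Z-\lambda X_l),\gamma)$. Applying Eq. (13) to $-X_l$ gives $\delta^2\le12\lambda^4d$. Since $\nabla^2F\preceq I$,

$$\mathbb E\Phi(-\lambda X_l)\le\|m(Z)\|_2\,\delta+\delta^2/2\le45\lambda^2\sqrt{Nd}.$$

Combining these estimates with $N_h\ge N-d$ yields

$$\frac{A(\lambda)}{\lambda N}\ge\frac14-\frac1{4\rho}-\frac7{\lambda\rho}-\frac{45}{\sqrt\rho}.$$

The right side exceeds $1/5$ because $\rho\ge\lambda\rho>10^6$. □

## D. Proof of the Lower Bound

### D.1. Small variance requires large relative entropy

**Lemma 6.** *Let $\mu=\operatorname{Law}(X)$. For every law $\nu$ with finite second moments and every $M\succeq0$,*

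$$\operatorname{tr}(M\operatorname{Cov}\nu)+2D_{\rm KL}(\nu\|\mu)\ge\log\det(I+c_0M\Sigma).$$

*Proof.* Assume the divergence is finite. After a linear change of coordinates, $\Sigma=I$ and $M=\operatorname{diag}(t_i)$. Let $v_i>0$ be the coordinate variances under $\nu$, and put $J=\{i:v_i<c_0\}$. Data processing, (T4), and the Gaussian entropy bound give

$$2D_{\rm KL}(\nu\|\mu)\ge-2\operatorname{ent}(\nu_J)+|J|\log(2\pi ec_0)\ge\sum_{i\in J}\log(c_0/v_i),$$

where $\nu_J$ is the marginal on $J$. Set $w_i=\min\{1,v_i/c_0\}$. The left side of the lemma is then at least

$$\sum_i\big(c_0t_iw_i-\log w_i\big)\ge\sum_i\log\big(w_i^{-1}+c_0t_i\big)\ge\sum_i\log(1+c_0t_i).\qquad\square$$

### D.2. Clipping the Stein kernel

Let $f(x)=x/(1+x)$, $S=\min\{\Sigma,I\}$, and $B=\mathbb Ef(\tau)$, where functions of symmetric matrices act on eigenvalues. Then $\operatorname{tr}S^2=d$ and $0\preceq B\preceq I$.

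**Lemma 7.** $\mathbb E\|f(\tau)\|^2\le2d$ *and* $\operatorname{tr}(SB)\ge d/8$.

*Proof.* By interlacing, the $(k+j)$-th largest eigenvalue of $\tau$ is at most the $j$-th largest eigenvalue of $\tau_{ll}$. Since $f(x)\le\min\{1,x\}$, we get $\|f(\tau)\|^2\le k+\|\tau_{ll}\|^2$. This proves the first claim.

Let $\Theta=\min\{I,\Sigma^{-1/2}\}$ and $\tau'=\Theta\tau\Theta$. Then $\mathbb E\tau'=S$, and Eq. (10) gives $\mathbb E\|\tau'\|^2\le2d$. The matrix $\tau'$ has the same eigenvalues as $\tau^{1/2}\Theta^2\tau^{1/2}\preceq\tau$, so

$$\operatorname{tr}f(\tau)\ge\operatorname{tr}f(\tau').$$

Also, $(I+\tau)^{-1}=\Theta(\Theta^2+\tau')^{-1}\Theta\succeq\Theta(I+\tau')^{-1}\Theta$. The matrix $I-S\succeq0$ is supported on the weak subspace, where $\Theta=I$. Therefore

$$\operatorname{tr}\big((I-S)f(\tau)\big)\le\operatorname{tr}\big((I-S)f(\tau')\big).$$

Subtracting gives $\operatorname{tr}(Sf(\tau))\ge\operatorname{tr}(Sf(\tau'))$. Finally, $f(x)\ge f(x/4)\ge x/4-x^2/16$ for $x\ge0$, so

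$$\operatorname{tr}(SB)\ge\frac d4-\frac{2d}{16}=\frac d8.\qquad\square$$

### D.3. Proof of Theorem 1

By Lemmas 2 and 5, Eq. (4) will follow once we prove $A(\lambda)\ge c\lambda d$ for $\lambda\rho\le10^6$. Put $\eta=A(\lambda)/(\lambda d)$. We may assume $\eta\le1$.

**Step 1: the average Jacobian.** Write $\bar H=\mathbb EH$. Since $\tau\succeq f(\tau)$, Lemmas 1 and 7 give

$$\eta d=\mathbb E\operatorname{tr}(\tau H)\ge\operatorname{tr}(B\bar H)+\mathbb E\operatorname{tr}\big(f(\tau)(H-\bar H)\big)\ge\operatorname{tr}(B\bar H)-\sqrt{2d}\sqrt{\eta d}.$$

Hence

$$\operatorname{tr}(B\bar H)\le3\sqrt\eta\,d. \tag{15}$$

**Step 2: posterior sampling.** Let $\nu$ be the law obtained by drawing $y\sim Q_\lambda$ and then sampling from $\operatorname{Law}(X\mid Y_1=y)$. The same kernel sends $P$ to $\mu$. Data processing and Eqs. (11) and (13) give

$$D_{\rm KL}(\nu\|\mu)\le D_{\rm KL}(Q_\lambda\|P)=D_{\rm KL}(Q_\lambda\|\gamma)-G(\lambda)\le6\lambda^2N+D_{\rm KL}(\gamma\|P).$$

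Here $\lambda^2N\le10^6d$. With $C_1=12(10^6+1)$, Lemma 4 yields

$$2D_{\rm KL}(\nu\|\mu)\le\log\det(I+\Sigma_h)+C_1d. \tag{16}$$

The Gaussian Poincaré inequality gives $\operatorname{Cov}(m(Y_\lambda)\mid X)\preceq\mathbb E[\Gamma(Y_\lambda)^2\mid X]\preceq H(X)$. Applying the law of total covariance twice,

$$\operatorname{Cov}\nu=\bar H+\operatorname{Cov}m(Y_\lambda)\preceq2\bar H+\operatorname{Cov}g(X).$$

For any $K\ge1$, Eq. (15) and Lemma 1 now imply

$$\operatorname{tr}\big((KB+\Pi)\operatorname{Cov}\nu\big)\le6K\sqrt\eta\,d+2k+(K+1)\eta d\le(8K\sqrt\eta+2)d. \tag{17}$$

**Step 3: the determinant.** Set $S'=\Sigma(I+\Pi\Sigma)^{-1}$, so that $S/2\preceq S'\preceq I$. The eigenvalues of $BS'$ lie in $[0,1]$, and by Lemma 7 their sum is at least $d/16$. We have the factorization

$$I+(KB+\Pi)\Sigma=(I+KBS')(I+\Pi\Sigma).$$

Since $\log(1+Kx)\ge x\log(1+K)$ on $[0,1]$,

$$\log\det\big(I+(KB+\Pi)\Sigma\big)\ge\log\det(I+\Sigma_h)+\frac d{16}\log(1+K). \tag{18}$$

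Apply Lemma 6 with $M=(KB+\Pi)/c_0$ and substitute Eqs. (16)–(18). The terms $\log\det(I+\Sigma_h)$ cancel, leaving

$$\frac1{16}\log(1+K)\le\frac{8K\sqrt\eta+2}{c_0}+C_1.$$

Choose the universal $K$ for which the left side equals $3/c_0+C_1$. Then $\eta\ge(8K)^{-2}$, which proves Eq. (4) with $c=(8K)^{-2}$.

Dividing by $A(1)$ gives $c\lambda/(12\rho)\le R(\lambda)\le68\lambda$. If $\lambda\rho\le10^6$, the lower bound is at least $c\lambda^2/(12\cdot10^6)$. Otherwise Lemma 5 gives $R(\lambda)\ge\lambda/60$. This proves Eq. (5). □

## E. Proof of the Matching Construction

Let $X=(T,W)\in\mathbb R\times\mathbb R^n$ have the density in Eq. (6), and write $q(t)=0.9+0.1|t|/b$. All limits keep $r$ and $\lambda$ fixed.

**Covariance.** Let $\mu_0$ be the product of the uniform law on $[-b,b]$ and $\mathcal N(0,I_n)$. Relative to $\mu_0$, our law has density proportional to

$$\omega(t,w)=\exp\big(-\tfrac12(nq(t)-|w|^2)_+\big)\le1.$$

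Under $\mu_0$, the variable $q(T)$ is uniform on $[0.9,1]$ and $|W|^2/n\to1$ in $L^2$. Thus $\omega=1$ with probability tending to one. The normalized relative density is eventually at most two and tends to one in probability. It follows that

$$\mathbb ET^2/n\to r-1,\qquad\mathbb E|W|^2/n\to1.$$

By symmetry, $\Sigma$ is diagonal and its last $n$ entries are equal. Hence $d/n\to1$, $N/n\to r$, and $\operatorname{tr}\Sigma/n\to r$. Comparison with linear estimation gives

$$A(1)\ge(r-\tfrac12)n-o(n). \tag{19}$$

**The posterior at a contracted query.** Fix a query $(u,v)$ with $|v|^2\le1.3n$, and let $W'\sim\mathcal N(v/2,I_n/2)$. The posterior density of $T$ is proportional to

$$\mathbf 1_{\{|t|\le b\}}e^{ut-t^2/2}\,\Omega(q(t)),\qquad\Omega(z)=\mathbb E\exp\big(-\tfrac12(nz-|W'|^2)_+\big).$$

Up to a factor independent of $z$, $\Omega(z)$ equals

$$\int\exp\big(\langle v,w\rangle-\tfrac12|w|^2-\tfrac12\max\{|w|^2,nz\}\big)\,dw.$$

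The integrand is jointly log-concave in $(z,w)$, so $\Omega$ is log-concave. Also, $\Omega(0)=1$. Using $-x_+/2\le-x/20$ and the Gaussian moment generating function,

$$\frac1n\log\Omega(0.9)\le-\frac{0.9}{20}+\frac12\log\frac{20}{19}+\frac{1.3}{76}<-\frac1{500}.$$

By convexity, $-\log\Omega$ has slope at least $n/500$ on $[0.9,1]$. Therefore $-\log\Omega(q(t))$ increases with $|t|$ at rate at least $n/(5000b)$.

Suppose also that $|u|\le n/(5000b)$. On each half-line, the posterior density is then $e^{-t^2/2}$ times a nonincreasing function of $|t|$. Such reweighting cannot increase the mean of $|t|$, which is less than one for a half-normal variable. Thus the first coordinate $m_T$ of the denoiser satisfies

$$|m_T(u,v)|\le1\quad\text{if}\quad|v|^2\le1.3n\ \text{ and }\ |u|\le\frac n{5000b}. \tag{20}$$

**Response and gradient.** Let $0<\lambda\le1/(30000r)$. Then $\lambda b\le n/(10000b)$, while $n/b\to\infty$. Moreover, $|\lambda W+Z_W|^2/n\to1+\lambda^2<1.3$ in probability. Hence $Y_\lambda$ satisfies the conditions of Eq. (20) with probability tending to one.

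On that event, $|Tm_T|\le b=O(\sqrt n)$. Elsewhere, $|Tm_T|\le b^2=O(n)$. So $\mathbb E[Tm_T(Y_\lambda)]=o(n)$. For the remaining coordinates, Cauchy–Schwarz and the middle inequality of Lemma 1 give

$$A(\lambda)\le\sqrt{\mathbb E|W|^2\cdot\lambda A(\lambda)}+o(n).$$

Therefore $A(\lambda)\le\lambda n+o(n)$. With Eq. (19), this gives $\limsup R(\lambda)\le\lambda/(r-\frac12)\le2\lambda/r$.

Dividing the first coordinate of $Y_\lambda$ by $\lambda$ estimates $T$ with mean-squared error $\lambda^{-2}$. Thus $\mathbb E|\mathbb E[X\mid Y_\lambda]|^2\ge\mathbb ET^2-\lambda^{-2}$. By Eq. (2),

$$\mathcal L'(\lambda)\ge(r-2)\lambda n-o(n).$$

**Calibration.** Append $n^2$ independent $\mathcal N(0,\theta/n)$ coordinates, where $0\le\theta\le2r$. They add $\theta n$ to $\operatorname{tr}\Sigma$. The quantities $A(\lambda)$, $A(1)$, $\mathcal L'(\lambda)$, $d$, and $N$ are additive over independent blocks, and each changes by at most $\theta^2$.

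At $\theta=0$, Eq. (19) bounds the normalized error by $1/(2r)+o(1)<1/2$. At $\theta=2r$, the error is at least $2/3-o(1)$. By continuity, for all large $n$ some $\theta$ gives error exactly $1/2$. Symmetry, log-concavity, and the limits in Theorem 2 are preserved. □

## F. Laws That Are Not Log-Concave

**Proof of Proposition 1, part 1.** By additivity, it suffices to treat one position. Write $X=t(e_J-\mathbf 1/V)$ with $J$ uniform and $t>0$. The posterior weight of the true token at $Y_\lambda$ is distributed as

$$\pi_\lambda=\frac{e^{\lambda t^2+tZ_1}}{e^{\lambda t^2+tZ_1}+\sum_{j>1}e^{tZ_j}},$$

and $A(\lambda)=t^2(\mathbb E\pi_\lambda-1/V)$. Calibration means $\mathbb E\pi_1=1/2+1/(2V)$.

The sum in the denominator has mean at most $Ve^{t^2/2}$. If $t^2\ge(2+\delta)\log V$ along a subsequence for some $\delta>0$, Markov's inequality would give $\pi_1\to1$ in probability. This contradicts calibration, so $t\le(1+o(1))\sqrt{2\log V}$.

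For fixed $\lambda<1$, the number of indices $j>1$ with $Z_j\ge\lambda t+Z_1$ therefore tends to infinity in probability. Each contributes at least the numerator to the denominator. Hence $\mathbb E\pi_\lambda\to0$ and $R(\lambda)\to0$. □

**Proof of part 2.** The denoiser is $m(y)=w(y)y/2$, where the posterior weight $w$ of the Gaussian component satisfies

$$\frac{w(y)}{1-w(y)}=\frac{1-\varepsilon}{\varepsilon}\,2^{-n/2}e^{|y|^2/4}.$$

At $Y_\lambda$, the log-odds divided by $n$ converge in probability to

$$\frac1{200}-\frac{\log2}2+\frac{1+\lambda^2}4.$$

This is negative for $\lambda\le0.6$ and positive for $\lambda=1$. Since $\langle X,Y_\lambda\rangle/n$ is bounded in $L^2$, we get $A(\lambda)/n\to0$ in the first case and $A(1)/n\to1/2$ in the second. Finally, $\operatorname{tr}\Sigma/n\to1$. □

## G. The Response Bound Implies a Small-Ball Estimate

**Proposition 2.** *For every centered log-concave $X$,*

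$$A'(0)^2\le-4\operatorname{tr}(\Sigma^2)\log\mathbb Ee^{-|X|^2/2}.$$

*Proof.* Let $M=\mathbb E\Gamma(Z)\succeq0$, so that $A'(0)=\operatorname{tr}(\Sigma M)$. Since $\mathbb Ee^{F(Z)}=1$, the variational formula for relative entropy gives

$$\mathbb EF(Z+MZ/2)\le D_{\rm KL}\big(\mathcal N(0,(I+M/2)^2)\,\|\,\gamma\big)\le\|M\|^2/4.$$

By convexity and Gaussian integration by parts, the left side is at least $F(0)+\|M\|^2/2$. Thus $\|M\|^2\le-4F(0)$, and Cauchy–Schwarz completes the proof. □

For $\Sigma=I_n$, Theorem 1 gives $A'(0)\ge cn$. Proposition 2 and Markov's inequality turn this into

$$\Pr\big(|X|^2\le c^2n/4\big)\le e^{-c^2n/8}.$$

Any proof of Theorem 1 therefore also establishes a small-ball bound with exponent linear in the dimension, the type of estimate associated with the slicing problem (Dafnis and Paouris, 2010; Bizeul, 2025).
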